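# Minimax derivative estimation for polynomial ODEs: How much does the library help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-based SINDy (DSINDy) uses a known library of $p$ monomials to denoise $m$ state variables and to estimate their time derivatives. Its theory points to a total squared error of $\sigma^2(p+1)$ per state for the first task and gives no bound for the second. We study the minimax error of both tasks for bounded trajectories of uniformly bounded polynomial vector fields of fixed degree $d\ge2$. The data are $N$ equispaced samples on a fixed time interval, with Gaussian noise of fixed variance $\sigma^2$.

For large $N$ and $16\log_2\log N\le m\le N^{1/4}$, the error per state is of order $\sigma^2\min\{p,\log N\}$ for the states. It is of order $\sigma^2\min\{p,\log N\}\log^2N$ for the derivatives on the middle half of the record. If also $m\ge(\log_2\log N)^2$, the derivative error on the whole record is of order $\sigma^2\log^4N$ per state, which polynomial smoothing achieves without any library. For fixed $m\ge3$, derivatives can be estimated uniformly at the rate $N^{-1/2}$, but the constant in the squared error is at least of order $d^{2m-4}$. At fixed degree, it therefore has no bound polynomial in the library size.

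## 1. Introduction

Sparse Identification of Nonlinear Dynamics (SINDy) learns an ODE system by regressing the time derivatives of the states on a library of candidate functions [1]. With noisy measurements, obtaining these derivatives is often the hardest step. One can smooth the data first [2], or avoid differentiation through a weak formulation [3].

Wentz and Doostan [4] proposed to use the library itself for this step. Their method, DSINDy, projects the measurements onto an integrated library and then finds the derivatives with a convex program. They show that projection onto the noise-free integrated library of $p$ functions has limiting squared error $\sigma^2(p+1)$ per state, when that matrix has full rank. Their bound for the computable projection involves a rank assumption and the norm of a pseudoinverse. For the derivatives, they observe numerically that the error decays like $N^{-1/2}$. This raises the question of whether the derivatives obey a guarantee like the one for the states, with a constant controlled by $p$.

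Existing theory does not appear to answer this question. Root-$N$ estimators of ODE parameters require identifiability [5, 6], which fails when the library is rank deficient along the trajectory; see also [7]. Zhu and Mirzaei [8] bound global covering numbers of classes of ODE solutions and their derivatives. Their bound for a parametric family is the number of parameters times a logarithm of the resolution. The lower bounds of Schötz and Siebel [9] concern nonparametric vector fields. If the ODE is ignored, the trajectory is simply an analytic signal, for which logarithmic factors and polynomial fitting are well understood [10, 11].

We consider bounded trajectories of uniformly bounded polynomial vector fields, with the degree $d\ge2$, the noise level and the time interval fixed. We reach three conclusions.

1. **States.** For large $N$, an error of order $\sigma^2p$ per state is attainable with no assumption on rank or conditioning.
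2. **Derivatives, growing dimension.** For large $N$ and $(\log_2\log N)^2\le m\le N^{1/4}$, no method improves on polynomial smoothing over the whole record by more than a constant factor. On the middle half of the record the library can help, and we find the exact order of the gain for $16\log_2\log N\le m\le N^{1/4}$.
3. **Derivatives, fixed dimension.** For fixed $m\ge3$, the rate $N^{-1/2}$ is attainable uniformly, but its constant is at least exponential in $m$.

The lower bounds come from explicit systems in which each new state multiplies the frequency of an earlier one. A polynomial ODE with small coefficients can thus contain a faint signal whose frequency is exponential in $m$. Repeated powering is a familiar source of exponentially high contact between trajectories and hypersurfaces (see [12] for upper bounds), and a similar doubling underlies depth separation for neural networks [13]. Here we need to control the amplitude as well as the frequency. The upper bounds combine the integrated library of [4], the local entropy method of Le Cam and Birgé [14], and the ideal chains of Novikov and Yakovenko [15].

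Section 2 sets up the problem, and Section 3 describes two estimators. Section 4 states the main results and proves the upper bounds. Section 5 constructs the example systems and completes the proofs, and Section 6 discusses what remains open.

## 2. Problem statement and notation

We rescale time to $[-1,1]$ and consider a trajectory $u:[-1,1]\to\mathbb R^m$ of $\dot u=f(u)$. The measurements are

$$
y_i=u(t_i)+\epsilon_i,\qquad t_i=-1+(i-1)\Delta t,\qquad \Delta t=\frac2{N-1},\qquad i=1,\dots,N,
$$

where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2I_m)$ vectors. Both $f$ and the initial condition are unknown.

### 2.1 Multivariate monomial basis

Let $\theta_1,\dots,\theta_p$ be the monomials in $m$ variables of total degree at most $d$, so that $p=\binom{m+d}{d}$. Each component of $f$ is a real linear combination of them. We write $|\cdot|$ for the Euclidean norm.

Fix $L\ge1$. Let $\mathcal F$ be the set of such fields with

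$$
|f(z)|\le L\qquad\text{for all } z\in\mathbb C^m \text{ with } |z|\le2.
$$

Let $\mathcal U$ be the set of their real trajectories that satisfy $|u(t)|\le1$ on $[-1,1]$. Any polynomial ODE trajectory on a compact time interval belongs to this class, for some $L$, after a change of units.

We use two consequences of the definition. Cauchy's estimate gives $\|Df(x)\|\le L$ for $|x|\le1$. Picard iteration shows that every $u\in\mathcal U$ extends holomorphically to the $1/L$-neighborhood of $[-1,1]$, where $|u|\le2$.

The *weight* of a scalar polynomial $P=\sum_jc_j\theta_j$ is

$$
[P]:=\sum_j2^{\deg\theta_j}|c_j|,
$$

and the weight $[f]$ of a field is the sum of the weights of its components. If $[f]\le1$, then $f\in\mathcal F$.

### 2.2 Additional notation

Let $I=[-\frac12,\frac12]$. For an interval $J$, we write $\|w\|_J$ for the $L^2(J)$ norm and set

$$
\|w\|_{N,J}^2:=\sum_{t_i\in J}|w(t_i)|^2.
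$$

We omit $J$ when $J=[-1,1]$. The three minimax risks are

$$
\begin{aligned}
R_{\rm state}&:=\inf_{\hat u}\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|_N^2,\\
R_{\rm int}&:=\inf_{\hat v}\sup_{u\in\mathcal U}\mathbb E\|\hat v-\dot u\|_{N,I}^2,\\
R_{\rm der}&:=\inf_{\hat v}\sup_{u\in\mathcal U}\mathbb E\|\hat v-\dot u\|_N^2.
\end{aligned}
$$

The infima run over all measurable functions of the data, which may depend on $m,d,L,\sigma$. These risks are sums over the samples, so a risk that is bounded in $N$ corresponds to a root mean square error of order $N^{-1/2}$.

The Chebyshev polynomials of the first and second kinds are $T_n$ and $U_n$. Unmarked logarithms are natural.

## 3. Overview of the estimators

### 3.1 Polynomial smoothing

The first estimator ignores the library. It fits each state by a least squares polynomial of degree $n=\lceil C_L\log N\rceil$, with $C_L$ as in Lemma 1 below, and differentiates the fit.

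### 3.2 Trajectory fitting

The second estimator uses the library. Set

$$
\delta^2:=6000\,L\,\sigma^2mp.
$$

Let $\mathcal V\subset\mathcal U$ be a maximal set whose elements are at mutual distances greater than $\delta$ in $\|\cdot\|_N$. This set is finite, and every trajectory lies within $\delta$ of one of its elements. We choose

$$
\hat u\in\operatorname*{argmin}_{v\in\mathcal V}\sum_{i=1}^N|y_i-v(t_i)|^2
\tag{1}
$$

and estimate $\dot u$ by the derivative of $\hat u$. This estimator serves to identify the minimax rate. We do not claim that it can be computed efficiently.

## 4. Theoretical work

### 4.1 Main results

**Theorem 1.** *Fix $d\ge2$, $L\ge1$ and $\sigma>0$. There is $N_0=N_0(d,L,\sigma)$ such that the following hold for $N\ge N_0$ and $m\le N^{1/4}$.*

*(a) If $m\ge16\log_2\log N$, then*

$$
R_{\rm state}\asymp\sigma^2m\min\{p,\log N\},\qquad
R_{\rm int}\asymp\sigma^2m\min\{p,\log N\}\log^2N.
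$$

*(b) If $m\ge(\log_2\log N)^2$, then*

$$
R_{\rm der}\asymp\sigma^2m\log^4N.
$$

*The constants in the lower bounds depend only on $d$, and those in the upper bounds only on $L$. The upper bounds hold for every $m\ge1$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for fixed $m\ge3$, $d\ge2$, $L\ge1$ and $\sigma>0$,*

$$
c\,\sigma^2d^{\,2m-4}\le\liminf_{N\to\infty}R_{\rm int}\le\limsup_{N\to\infty}R_{\rm der}\le K\sigma^2,
$$

*where $K=K(m,d,L)$ is finite.*

The upper bound in Theorem 1(b) uses only analyticity. In that range, knowing that an analytic signal solves a polynomial ODE does not change the order of the derivative risk, although it can greatly reduce the state risk. For example, take $d=2$ and $m=\lceil(\log_2\log N)^2\rceil$. The library lowers the state error from the order $\sigma^2\log N$ of polynomial smoothing to $\sigma^2(\log\log N)^4$ per state. The derivative error remains of order $\sigma^2\log^4N$ per state.

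Theorem 2 shows that the rate observed in [4] can be attained uniformly, including at rank-deficient trajectories. Since $p\le(m+1)^d$, it also rules out any bound on the constant that is polynomial in $p$ at fixed $d$.

### 4.2 An upper bound for polynomial smoothing

**Lemma 1.** *There is $C_L$, depending only on $L$, such that for $n=\lceil C_L\log N\rceil$ every $u\in\mathcal U$ has a polynomial approximation $q$ of degree at most $n$ with*

$$
|u-q|\le N^{-2},\qquad|\dot u-\dot q|\le N^{-2}\qquad\text{on }[-1,1].
$$

*For $N\ge N_0(L,\sigma)$, polynomial smoothing gives*

$$
R_{\rm state}\le C\sigma^2mn,\qquad R_{\rm int}\le C\sigma^2mn^3,\qquad R_{\rm der}\le C\sigma^2mn^4,
$$

*with an absolute constant $C$.*

*Proof.* The Bernstein ellipse with parameter $\varrho=1+1/(2L)$ lies within distance $1/(2L)$ of $[-1,1]$. By Cauchy's formula, the $j$th Chebyshev coefficient vector of $u$ has norm at most $4\varrho^{-j}$. Since $|T_j|\le1$ and $|\dot T_j|\le j^2$ on $[-1,1]$, truncating the series proves the first statement.

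Let $\Pi$ be the least squares projection onto polynomials of degree at most $n$, and put $e=u-q$. The estimation error is

$$
\Pi y-u=\Pi\epsilon+\Pi e-e.
$$

For large $N$, Lemma A2 applies. It bounds the contribution of $\Pi e-e$ to each of the three error norms by $5n^2N^{-3/2}$, which is at most $\sigma$.

For the noise term, $\mathbb E\|\Pi\epsilon\|_N^2=\sigma^2m(n+1)$. This proves the state bound, and Lemma A2(iii) then gives the interior bound.

For the whole record, expand each component of $\Pi\epsilon$ in the orthonormal Legendre polynomials $\psi_0,\dots,\psi_n$. By Lemma A2(ii), their discrete Gram matrix is at least $(2\Delta t)^{-1}$ times the identity. The covariance of the coefficients is therefore at most $2\sigma^2\Delta t$ times the identity. Lemma A2(i) and (ii) give

$$
\mathbb E\Big\|\frac d{dt}\Pi\epsilon\Big\|_N^2
\le\frac3{2\Delta t}\cdot2\sigma^2\Delta t\;m\sum_{j=0}^n\|\dot\psi_j\|^2
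\le9\sigma^2mn^4.\qquad\square
$$

We record two consequences for a difference $w$ of two trajectories in $\mathcal U$. Both $w$ and $\dot w$ are within $2N^{-2}$ of a polynomial of degree at most $n$ and its derivative. For large $N$, Lemma A2 thus gives

$$
\Delta t^{-1/2}\|w\|\le\sqrt2\,\|w\|_N+6N^{-3/2},
\tag{2}
$$

$$
\|\dot w\|_{N,I}\le3n\|w\|_N+8nN^{-3/2}.
\tag{3}
$$

### 4.3 An upper bound for trajectory fitting

The next lemma says that, near any trajectory, the class $\mathcal U$ is close to a linear space of dimension of order $mp$. This space is the integrated library of [4], enlarged by step functions.

**Lemma 2.** *For $N\ge N_0(L,\sigma)$, every $u\in\mathcal U$ and every $\lambda\ge1$,*

$$
\#\{v\in\mathcal V:\|v-u\|_N\le\lambda\delta\}\le\exp(52\,L\,mp\,\lambda^2).
$$

*Proof.* Let $u$ and $v$ have fields $f$ and $g$, and put $w=v-u$. Then

$$
w(t)=w(-1)+\int_{-1}^t(g-f)(u(s))\,ds+e(t),\qquad
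e(t):=\int_{-1}^t\big(g(v(s))-g(u(s))\big)\,ds.
$$

We have $|\dot e|\le L|w|$. If $\|w\|_N\le\lambda\delta$, then (2) and $\delta\ge\sigma$ give $\|w\|^2\le4\Delta t\,\lambda^2\delta^2$.

Divide $[-1,1]$ into $k=\lceil24L\lambda\rceil$ equal cells, and suppose first that $k\le N-1$. Each cell contains at most $4/(k\Delta t)$ samples. Let $\bar e$ be the step function that equals $e$ at the left end of each cell. Applying the Cauchy–Schwarz inequality on each cell yields

$$
\|e-\bar e\|_N^2\le\frac4{k\Delta t}\cdot\frac2k\,\|\dot e\|^2\le\frac{32L^2\lambda^2\delta^2}{k^2}\le\frac{\delta^2}{16}.
$$

Let $V\subset\mathbb R^{mN}$ be spanned, in each component, by the samples of the $k$ cell indicators and of the $p$ functions $\int_{-1}^t\theta_j(u(s))\,ds$. The space $V$ does not depend on $v$, its dimension is at most $m(p+k)$, and $w$ lies within $\delta/4$ of it. If $k\ge N$, the same statements hold with $V=\mathbb R^{mN}$.

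The orthogonal projections of the vectors $v-u$ onto $V$ are therefore $\delta/2$-separated and lie in a ball of radius $\lambda\delta$. By comparing volumes, there are at most $(1+4\lambda)^{m(p+k)}$ of them. Finally, $p+k\le26Lp\lambda$ and $\log(1+4\lambda)\le2\lambda$. $\square$

**Lemma 3.** *For $N\ge N_0(L,\sigma)$, the estimator (1) satisfies*

$$
\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|_N^2\le5\delta^2.
$$

*Proof.* Choose $u'\in\mathcal V$ with $s':=\|u'-u\|_N\le\delta$. Let $v\in\mathcal V$ have $s:=\|v-u\|_N\ge2\delta$. If $\hat u=v$, then

$$
2\langle\epsilon,v-u'\rangle\ge s^2-s'^2,
$$

where the inner product is taken over the samples. Since $\|v-u'\|_N\le s+s'$, this event has probability at most

$$
\exp\Big(-\frac{(s-s')^2}{8\sigma^2}\Big)\le\exp\Big(-\frac{s^2}{32\sigma^2}\Big).
$$

For an integer $j\ge2$, Lemma 2 and a union bound give

$$
\mathbb P\big(j\delta\le\|\hat u-u\|_N<(j+1)\delta\big)
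\le\exp\big(Lmp\,[52(j+1)^2-187j^2]\big)\le e^{-j^2}.
$$

Hence the risk is at most $\delta^2\big(4+\sum_{j\ge2}(j+1)^2e^{-j^2}\big)\le5\delta^2$. $\square$

### 4.4 Bounding derivatives in a fixed dimension

For fixed $m$ and $d$, the factor $n$ in (3) can be replaced by a constant, even on the whole record. The argument is the qualitative form of the method of [15].

**Lemma 4.** *There are $K_1$ and $N_1$, depending only on $m,d,L$, such that*

$$
\|\dot v-\dot u\|_N\le K_1\|v-u\|_N\qquad\text{for all }u,v\in\mathcal U\text{ and }N\ge N_1.
$$

*Proof.* Consider the ring of real polynomials in $u$, $v$ and the coefficients of two fields $f,g$. On this ring, define the derivation

$$
\mathcal D=f(u)\cdot\nabla_u+g(v)\cdot\nabla_v.
$$

Fix a component $k$ and put $h_j=\mathcal D^j(v_k-u_k)$. The ideals $(h_0,\dots,h_j)$ increase with $j$, so they stabilize by the Hilbert basis theorem. Thus $h_\kappa=\sum_{j<\kappa}b_jh_j$ for some $\kappa\ge3$ and some polynomials $b_j$.

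The $b_j$ are bounded when $f,g\in\mathcal F$ and $|u|,|v|\le1$, because this set is compact. Along any two trajectories, $w_k=v_k-u_k$ therefore satisfies

$$
\|w_k^{(\kappa)}\|\le H\sum_{j<\kappa}\|w_k^{(j)}\|,
$$

with $H$ independent of the trajectories. The Sobolev interpolation inequality states that, for each $\eta>0$,

$$
\sum_{j<\kappa}\|w_k^{(j)}\|\le\eta\|w_k^{(\kappa)}\|+C_{\eta,\kappa}\|w_k\|.
$$

Take $\eta$ with $H\eta\le\frac12$ and sum over components. We obtain $B\ge1$ such that $w=v-u$ satisfies $\|\dot w\|\le B\|w\|$ and $\|\ddot w\|\le B\|w\|$. It follows that

$$
\sup|\dot w|^2\le\tfrac12\|\dot w\|^2+2\|\dot w\|\,\|\ddot w\|\le3B^2\|w\|^2.
$$

For large $N$, Lemma A1 gives $\|w\|^2\le2\Delta t\|w\|_N^2$. Since $N\Delta t\le4$, we conclude that $\|\dot w\|_N^2\le24B^2\|w\|_N^2$. $\square$

## 5. Example ODE systems

Every example has two parts. One part is common to all hypotheses and generates rapidly varying functions. The other part integrates these functions with unknown coefficients.

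### 5.1 From a driver to a lower bound

A *driver* is a solution $x$ on $[-1,1]$ of a polynomial system of degree at most $d$ and weight at most $\frac12$, with $|x(t)|\le\frac12$.

**Lemma 5.** *Let $x$ be a driver with at most $m-r$ states. Let $\phi_1,\dots,\phi_Q$ be real functions satisfying*

$$
|\phi_\ell|\le1,\qquad\dot\phi_\ell=P_\ell(x),\qquad\deg P_\ell\le d,\qquad[P_\ell]\le H,
$$

*where $H\ge1$. Suppose that every $\phi=\sum_\ell\xi_\ell\phi_\ell$ satisfies $\|\phi\|_N\ge\beta|\xi|$, and that*

$$
\sigma rQH\le\beta.
\tag{4}
$$

*Then $R_{\rm state}\ge2^{-10}\sigma^2rQ$.*

*If in addition $\|\dot\phi\|_N\ge B\|\phi\|_N$ for all such $\phi$, then $R_{\rm der}\ge2^{-10}\sigma^2rQB^2$. The same bound holds for $R_{\rm int}$ if $\|\dot\phi\|_{N,I}\ge B\|\phi\|_N$.*

*Proof.* Append to $x$ the $r$ states

$$
w_a=\sum_{\ell=1}^Q\xi_{a\ell}\phi_\ell,\qquad\dot w_a=\sum_{\ell=1}^Q\xi_{a\ell}P_\ell(x),\qquad a=1,\dots,r,
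$$

and set any remaining states to zero. The functions $w=(w_1,\dots,w_r)$ form a Euclidean space of dimension $D=rQ$ under $\|\cdot\|_N$.

Consider its ball of radius $\varrho=\sigma\sqrt D/4$. On this ball,

$$
\sum_{a,\ell}|\xi_{a\ell}|\le\frac{\sqrt D\,\varrho}{\beta}\le\frac1{4H}.
$$

The full system then has weight at most $\frac34$, and its trajectory has norm at most $\frac34$. It therefore belongs to $\mathcal U$.

By comparing volumes, the ball contains $2^D$ points at mutual distances at least $\varrho/2$. Their squared distances are at most $\sigma^2D/4\le\frac12\sigma^2\log2^D$. Under the additional hypotheses, their derivatives are at distances at least $B\varrho/2$ in the relevant norm. Lemma A3 gives all three bounds. $\square$

Throughout the rest of this section, $\omega=\pi/32$ and $A=2^{16}$. The letter $\rho$ denotes a sufficiently small positive absolute constant.

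### 5.2 A ladder of oscillators

Call a finite set $S$ of positive integers *balanced* if $1\in S$ and every other $\nu\in S$ can be written as $\nu=\mu+\mu'$, with $\mu,\mu'\in S$ and $\mu\le\mu'\le2\mu$. We count a complex state as two real states.

**Lemma 6.** *For every balanced set $S$, there is a quadratic driver with complex states*

$$
z_\nu(t)=a_\nu e^{i\nu\omega t},\qquad a_\nu\ge\rho^\nu,\qquad\nu\in S.
$$

*Proof.* Put $a_\nu=A\nu^3\rho^\nu$, and fix one splitting of each $\nu>1$. The stated functions solve

$$
\dot z_1=i\omega z_1,\qquad\dot z_\nu=i\gamma_\nu z_\mu z_{\mu'},\qquad
\gamma_\nu=\frac{\omega\nu a_\nu}{a_\mu a_{\mu'}}=\frac{\omega\nu^4}{A(\mu\mu')^3}.
$$

Since $\mu\mu'\ge2\nu^2/9$, we have $\gamma_\nu\le10/(A\nu^2)$. In real coordinates, the weight of the system is at most

$$
4\omega+16\sum_{\nu\ge2}\frac{10}{A\nu^2}<\frac12.
$$

For small $\rho$, we also have $\sum_{\nu\ge1}a_\nu\le\frac12$. $\square$

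The balance condition lets us keep the coefficients summable while losing only an exponential factor in amplitude. Frequencies of order $\log N$ thus remain above the detection level $N^{-1/2}$. We next use products of these states to produce many such frequencies.

**Lemma 7.** *Let $b\ge2$ and $n\ge b^d$ be powers of two. There is a driver with at most $2(db+\log_2n+7)$ real states, and a set of $b^d/2$ integers $\ell\in[n/2,2n]$, such that*

$$
\frac d{dt}\sin(2\pi\ell t)=P_\ell(x),\qquad\deg P_\ell\le d,\qquad[P_\ell]\le4^{d+1}\pi n\rho^{-128n}.
$$

*Proof.* Set $e_g=b^g$ for $0\le g\le d-2$, and $e_{d-1}=n/b$. Let $S$ consist of all powers of two up to $64n$, together with

$$
64\,j\,e_g,\qquad1\le j\le b,\quad0\le g\le d-1.
$$

This set is balanced. Indeed, a power of two splits into halves, and a multiplier $j\ge2$ splits into $\lfloor j/2\rfloor+\lceil j/2\rceil$. Also $|S|\le db+\log_2n+7$. Take the driver of Lemma 6.

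For $j_0,\dots,j_{d-1}\in\{1,\dots,b\}$ with $j_{d-1}>b/2$, put $\ell=\sum_gj_ge_g$. These $b^d/2$ integers are distinct, by uniqueness of base-$b$ expansions and $e_{d-1}\ge b^{d-1}$. They satisfy $n/2<\ell\le n+2b^{d-1}\le2n$. Since $64\omega=2\pi$,

$$
\prod_{g=0}^{d-1}z_{64j_ge_g}=\alpha_\ell\,e^{2\pi i\ell t},\qquad\alpha_\ell\ge\rho^{64\ell}\ge\rho^{128n}.
$$

Let $P_\ell$ be $2\pi\ell/\alpha_\ell$ times the real part of this product. That real part has weight at most $4^d$, which proves the bound. $\square$

### 5.3 A ladder of Chebyshev polynomials

At an end of the record, a polynomial of degree $n$ can vary on the scale $n^{-2}$. The next driver produces such a polynomial. The identity $T_{2n}=2T_n^2-1$ alone does not give a closed quadratic ODE, so we also store a decreasing number of derivatives at each level.

**Lemma 8.** *Let $n=2^s$ with $s\ge1$, and let $\phi=(U_{n-1}/n)^2$. There is a quadratic driver with at most $(s+4)^2/2$ states such that $\dot\phi=P(x)$, where $P$ is a single quadratic term and $[P]\le16\rho^{-2n}$. Moreover,*

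$$
0\le\phi\le1,\qquad\frac1{23n}\le\|\phi\|\le\frac2n,\qquad\|\dot\phi\|^2\ge\frac{n^2}8.
\tag{5}
$$

*Proof.* Put $\tau_j=T_{2^j}$ and $a_j=A\,16^j\rho^{2^j}$. The states are

$$
x_{j,r}=a_j\frac{\tau_j^{(r)}(t)}{r!},\qquad0\le j\le s,\quad0\le r\le\min\{2^j,\,s-j+2\}.
$$

There are at most $(s+1)(s+6)/2\le(s+4)^2/2$ of them. At level zero, $\dot x_{0,0}=a_0$ and $\dot x_{0,1}=0$. For $j\ge1$, the Leibniz rule applied to $\tau_j=2\tau_{j-1}^2-1$ gives

$$
\dot x_{j,r}=\frac{2(r+1)a_j}{a_{j-1}^2}\sum_{k=0}^{r+1}x_{j-1,k}\,x_{j-1,r+1-k}.
\tag{6}
$$

Here $x_{j-1,k}$ is read as zero if $k>2^{j-1}$. Every other factor is one of the listed states, since $r+1\le s-(j-1)+2$. The system is therefore closed.

We have $a_j/a_{j-1}^2=256/(A\,16^j)$. The weight of the equations at level $j\ge1$ is at most

$$
8\,\frac{a_j}{a_{j-1}^2}\sum_{r=0}^{2^j}(r+1)(r+2)\le64\cdot8^j\cdot\frac{256}{A\,16^j}=2^{-j-2}.
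$$

The total weight is thus at most $A\rho+\frac14$, which is at most $\frac12$ for small $\rho$.

For $|z|\le2$, we have $|T_k(z)|\le5^k$. Cauchy's estimate gives $|\tau_j^{(r)}|/r!\le5^{2^j}$ on $[-1,1]$. Hence

$$
|x|\le\sum_{j\ge0}(2^j+1)\,A\,16^j(5\rho)^{2^j}\le\tfrac12
$$

for small $\rho$, and $x$ is a driver.

Since $\dot T_n=nU_{n-1}$, we have $\phi=\dot\tau_s^{\,2}/n^4$. Therefore

$$
\dot\phi=\frac{4\,x_{s,1}x_{s,2}}{a_s^2n^4},
$$

and the weight of this term is at most $16\rho^{-2n}$.

It remains to prove (5). The formula $U_{n-1}(\cos\vartheta)=\sin n\vartheta/\sin\vartheta$ gives

$$
\phi(1)=1,\qquad0\le\phi(t)\le\min\Big\{1,\frac1{n^2(1-|t|)}\Big\}.
$$

Integration yields $\|\phi\|^2\le4/n^2$. Also, $\phi$ increases by at least $\frac12$ between $1-2/n^2$ and $1$, so the Cauchy–Schwarz inequality gives $\|\dot\phi\|^2\ge n^2/8$. Finally, $\deg\phi\le2n$, so $\|\dot\phi\|\le8n^2\|\phi\|$ by Lemma A2(i). This gives the lower bound on $\|\phi\|$. $\square$

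### 5.4 A short chain

When $m$ is fixed, the amplitudes may be arbitrarily small, and one real state per level is enough.

**Lemma 9.** *For $m\ge3$ and $d\ge2$, there is a driver with $m-1$ states such that $\dot\phi=P(x)$, where $\deg P\le d$ and*

$$
\phi(t)=\sin(\nu t+\chi),\qquad\nu=\omega d^{\,m-2},
$$

*for some phase $\chi$.*

*Proof.* Start with the harmonic oscillator $x_0=\frac14\cos\omega t$, $x_1=\frac14\sin\omega t$. Put

$$
a_1=\tfrac14,\qquad\chi_1=0,\qquad\nu_j=\omega d^{j-1},\qquad\chi_{j+1}=d(\chi_j-\pi/2).
$$

If $x_j=a_j\sin(\nu_jt+\chi_j)$, then $T_d(x_j/a_j)=\cos(\nu_{j+1}t+\chi_{j+1})$. Thus $x_{j+1}=a_{j+1}\sin(\nu_{j+1}t+\chi_{j+1})$ solves

$$
\dot x_{j+1}=a_{j+1}\nu_{j+1}\,T_d(x_j/a_j).
$$

Choose $a_2,\dots,a_{m-2}>0$ successively, small enough that $(x_0,\dots,x_{m-2})$ is a driver. Then take $\chi=\chi_{m-1}$ and $P=\nu_{m-1}T_d(x_{m-2}/a_{m-2})$. $\square$

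### 5.5 Proofs of the main results

*Proof of Theorem 1.* Lemma 1 bounds the three risks by constants times $\sigma^2m\log N$, $\sigma^2m\log^3N$ and $\sigma^2m\log^4N$. Lemma 3 gives $R_{\rm state}\le C\sigma^2mp$. Since the estimator (1) is itself a trajectory in $\mathcal U$, inequality (3) also gives $R_{\rm int}\le C\sigma^2mp\log^2N$. This proves all the upper bounds, for every $m$.

For the lower bounds, fix an absolute constant $0<c_0\le\frac1{16}$ with $128c_0\log(1/\rho)\le\frac18$. Let $n$ be the largest power of two not exceeding $c_0\log N$. Then

$$
n\asymp\log N,\qquad\rho^{-128n}\le N^{1/8}.
$$

In both parts we take $r=\lfloor m/2\rfloor$ and assume that $N$ is large.

*Part (a).* Let $b$ be the largest power of two not exceeding $\min\{m/(16d),\,n^{1/d}\}$. The lower bound on $m$ ensures that $b\ge2$ for large $N$. The driver of Lemma 7 has at most $m/4+14\le m/2$ states. It provides $Q=b^d/2\le n$ functions $\phi_\ell=\sin2\pi\ell t$. Since $p\le(2m)^d$,

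$$
Q\ge c_d\min\{p,n\}.
$$

For $\phi=\sum\xi_\ell\phi_\ell$, orthogonality gives

$$
\|\phi\|^2=2\|\phi\|_I^2=|\xi|^2,\qquad\|\dot\phi\|_I\ge\pi n\|\phi\|_I.
$$

On both $I$ and $[-1,1]$, differentiation multiplies the norm of $\phi$ or $\dot\phi$ by at most $4\pi n$. Lemma A1 therefore applies and gives

$$
\|\phi\|_N\ge\tfrac13\sqrt N\,|\xi|,\qquad
\|\dot\phi\|_{N,I}^2\ge\frac{\pi^2n^2}6\|\phi\|_N^2\ge n^2\|\phi\|_N^2.
$$

Condition (4) holds because

$$
\sigma rQH\le4^{d+1}\pi\sigma n^2N^{3/8}\le\tfrac13\sqrt N.
$$

Lemma 5 with $B=n$ proves both lower bounds in (a).

*Part (b).* Write $n=2^s$. Since $c_0\le\frac1{16}$, we have $s+4\le\log_2\log N\le\sqrt m$. The driver of Lemma 8 thus has at most $m/2$ states. We apply Lemma 5 with $Q=1$. By (5) and Lemma A2(ii),

$$
\beta:=\|\phi\|_N\ge\frac{c\sqrt N}n,\qquad\|\dot\phi\|_N^2\ge\frac{n^4}{96}\|\phi\|_N^2.
$$

Condition (4) holds because $\sigma rH\le16\sigma N^{3/8}$. Hence $R_{\rm der}\ge c\sigma^2mn^4$. $\square$

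*Proof of Theorem 2.* The upper bound follows from Lemmas 3 and 4, and $R_{\rm int}\le R_{\rm der}$ by definition.

For the lower bound, apply Lemma 5 to the driver of Lemma 9 with $r=Q=1$. Here $H$ is fixed and $\|\phi\|_N\to\infty$, so (4) holds for large $N$. Convergence of Riemann sums gives

$$
\lim_{N\to\infty}\frac{\|\dot\phi\|_{N,I}^2}{\|\phi\|_N^2}
=\frac{\|\dot\phi\|_I^2}{\|\phi\|^2}
\ge\frac{\nu^2}4\Big(1-\frac{|\sin\nu|}\nu\Big).
$$

Since $\nu\ge\omega$, the last factor is bounded below by a positive absolute constant. Substituting $\nu=\omega d^{m-2}$ completes the proof. $\square$

**Remark 1.** All hypotheses in Lemma 5 share the same driver. The lower bounds thus persist if the estimator is given the driver, its equations, and the noise-free library columns that occur in the remaining equations. Sparsity does not remove the effect in Theorem 2 either. For $d=2$ or $d=3$, each equation in that example has at most two terms.

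**Remark 2.** When $N\ge p$, the lower bounds also persist if we require the noise-free library $\Theta^*=(\theta_j(u(t_i)))_{ij}$ to have full column rank.

To see this, let $\Omega$ be the open set of pairs $(f,u(0))$ with $[f]<1$ and $|u|<1$ on $[-1,1]$. It contains all our hypotheses. It is connected, since replacing $f$ by $sf$, for $0\le s\le1$, replaces $u(t)$ by $u(st)$.

The function $\det(\Theta^{*T}\Theta^*)$ is real analytic on $\Omega$. It is nonzero for $\dot u_k=\lambda_ku_k$, with small rationally independent $\lambda_k$ and small nonzero initial values, because $\Theta^*$ is then a rescaled Vandermonde matrix. Full rank therefore holds on a dense subset of $\Omega$. By Fatou's lemma, the risk of any estimator is lower semicontinuous on $\Omega$. Its supremum over this subset thus equals its supremum over $\Omega$.

## 6. Discussion

A polynomial library limits the number of directions in which a trajectory can be perturbed. This controls the state error, and the order $\sigma^2p$ suggested by [4] is attainable without a conditioning assumption. The size of the library does not give comparable control over how fast those perturbations oscillate. A system with $O(\log\log N)$ states can already produce frequencies of order $\log N$, the highest order at which a bounded analytic signal can be detected.

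The lower bounds apply to every estimator, including DSINDy with any choice of hyperparameters. They are worst-case statements. The examples contain very small states, and our thresholds $N_0$ are large, so they do not predict the errors in the experiments of [4]. They do show that a derivative guarantee polynomial in $p$ and uniform in $N$ needs an assumption beyond bounded coefficients together with either sparsity or full rank.

Three questions remain open. First, we have no upper bound matching $d^{2m-4}$ in Theorem 2, since our proof shows only that $K$ is finite. Second, we do not know whether the condition $m\ge(\log_2\log N)^2$ in Theorem 1(b) can be relaxed to $m\ge C\log\log N$. Third, it would be useful to know whether a convex method such as DSINDy can attain the interior rate when $p$ is much smaller than $\log N$.

## Appendix A. Additional theoretical results and proofs

### A.1 Discrete and continuous norms

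**Lemma A1.** *Let $J\subset[-1,1]$ be an interval of length at least one. Suppose $w$ is continuously differentiable and $\|\dot w\|_J\le B\|w\|_J$, where $B\ge1$ and $16B\Delta t\le1$. Then*

$$
\tfrac12\|w\|_J^2\le\Delta t\,\|w\|_{N,J}^2\le\tfrac32\|w\|_J^2.
\tag{7}
$$

*Proof.* Put $h=|w|^2$. Then

$$
\int_J|\dot h|\le2B\|w\|_J^2,\qquad\sup_Jh\le(1+2B)\|w\|_J^2.
$$

The Riemann sum of $h$ differs from its integral by at most

$$
\Delta t\Big(\int_J|\dot h|+2\sup_Jh\Big)\le8B\Delta t\,\|w\|_J^2.\qquad\square
$$

The next lemma collects classical inequalities of Markov and Bernstein type and their discrete versions.

**Lemma A2.** *Let $q$ be a vector-valued polynomial of degree at most $n$, with $n\ge1$. Let $\psi_j$ be the orthonormal Legendre polynomials.*

*(i) $\sum_{j=0}^n\|\dot\psi_j\|^2\le3n^4$, and $\|\dot q\|\le2n^2\|q\|$.*

*(ii) If $64n^2\Delta t\le1$, then (7) holds for $q$ on both $I$ and $[-1,1]$.*

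*(iii) Under the same condition, $\|\dot q\|_N\le4n^2\|q\|_N$ and $\|\dot q\|_{N,I}\le3n\|q\|_N$.*

*Proof.* We use the standard identities

$$
\|\dot\psi_j\|^2=j(j+1)(j+\tfrac12),\qquad
\int_{-1}^1(1-t^2)\dot\psi_j\dot\psi_k\,dt=j(j+1)\,\mathbf 1_{j=k}.
$$

The first identity sums to $n(n+1)^2(n+2)/4\le3n^4$, and the Cauchy–Schwarz inequality gives (i). Rescaling gives $\|\dot q\|_I\le4n^2\|q\|_I$, so (ii) follows from Lemma A1.

The second identity gives $\|\dot q\|_I^2\le\frac43n(n+1)\|q\|^2$. Applying (ii) to $q$ and $\dot q$ proves (iii). $\square$

### A.2 Existing results on hypothesis testing

We use the following standard consequence of the inequalities of Fano and Pinsker [16, Chapter 2].

**Lemma A3.** *Suppose $M\ge2$ trajectories in $\mathcal U$ satisfy $\|u^a-u^b\|_N^2\le\frac12\sigma^2\log M$ for all $a,b$. Suppose the quantities to be estimated are at mutual distances at least $s$ in the norm of the loss. Then every estimator has expected squared error at least $s^2/16$ at one of these trajectories.*

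*Proof.* The pairwise Kullback–Leibler divergences are at most $\frac14\log M$. For $M\ge4$, Fano's inequality shows that the largest error probability of any test is at least

$$
1-\frac{\frac14\log M+\log2}{\log M}\ge\frac14.
$$

For $M=2$ or $M=3$, Pinsker's inequality applied to two hypotheses gives the same lower bound of $\frac14$. Now consider the test that selects the hypothesis nearest to the estimate. Whenever it errs, the estimation error is at least $s/2$. $\square$
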